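# Clustering via Majority Votes: Worst-Case Guarantees for Single-Agent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the clusterings that single-agent deviations produce in hedonic games with symmetric friendships and enmities. A locally popular partition of $n$ agents can have $\Omega(n)$ times the optimal number of disagreements. We prove that the natural random dynamics do far better on every instance. If agents start alone and take best majority-approved switches, in random order and with random tie-breaking, then a single sweep is a constant-factor approximation for correlation clustering. The same follows for the Louvain and Leiden algorithms run on this objective. At convergence, a cluster carrying adversarial noise $\varepsilon$ is recovered except with probability smaller than any power of $\varepsilon$. Consequently, the output is a constant-factor approximation in every fixed $\ell_p$-norm, and its ratio for the worst-off agent is $\Theta(\log n)$. Both sources of randomness are necessary.

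## 1 Introduction

Many practical clustering methods move one point at a time until no move helps. Such a method is also a coalition formation process, in which similar points are friends and dissimilar points are enemies. Csáji, Gundert, Rothe, and Schlotter [10] developed this view. Their heuristic LocPop reassigns an agent whenever more agents vote for the change than against it. They proved fast convergence for symmetric relations, and found in simulations that LocPop competes with standard clustering algorithms.

Their theory does not explain why the resulting clusterings are good, and stability alone cannot explain it. Even when the data consist of one almost perfect cluster and some outliers, a stable partition may shatter that cluster completely. Any guarantee must therefore depend on which stable partitions the dynamics reach. We prove such guarantees without assumptions on the instance. All randomness comes from the order of play and from tie-breaking.

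**Related work.** Without neutral pairs, maximizing the agents' total balanced utility is equivalent to correlation clustering, introduced by Bansal et al. [3]. The Pivot algorithm of Ailon et al. [1] has approximation ratio 3. Convex relaxations give about $1.485$ [7] and, in a recent preprint, slightly less than $4/3$ [2]. Puleo and Milenkovic [17] proposed minimizing norms of the vector of individual disagreements, and Davies et al. [11] approximate all $\ell_p$-norms at once.

The closest positive result on local search is by Cohen-Addad et al. [9]. They obtain ratio 2, and less with further ideas, when a move may insert an *entire new cluster*. Moves of a single point are what drive the heuristics evaluated by Elsner and Schudy [12] and the first phase of Louvain [5] and Leiden [18]. We know of no earlier constant-factor guarantee for these methods. Greedy clustering in adversarial order has linear ratio [15]. Louvain-type moves have been analyzed on random graphs with two planted blocks, starting from a random bisection [8], and they can get stuck when there are more blocks [4].

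On the game-theoretic side, Brandt et al. [6] study the convergence of majority-based deviations, Feldman et al. [13] bound the price of anarchy of clustering games, and Felipe et al. [14] interpret Leiden's moves as a hedonic game.

We borrow two ideas. That a constant factor only requires finding the nearly clean clusters goes back to Bansal et al. [3]. That the first points of a random order serve a greedy algorithm as a sample appears in the work of Mathieu and Schudy [16] on dense maximum cut.

**Our contribution.** We analyze LocPop started from singletons, with best switches, a random order, and random tie-breaking. The results hold for friend-appreciating, enemy-averse, and balanced preferences.

- One sweep gives a constant-factor approximation (Theorem 4). This carries over to Louvain and Leiden (Corollary 5).
- The dynamics correct their own early errors. For every fixed $q$, a cluster with noise $\varepsilon$ is recovered up to an $O(\varepsilon)$ fraction with probability $1-O(\varepsilon^q)$, whatever the rest of the game looks like (Theorem 6). Evenly spread noise allows exact recovery (Theorem 7).
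- Although only individuals deviate, no fixed *group* can expect to gain much by breaking away. This gives guarantees for all $\ell_p$-norms. It also gives ratio $2+O(\varepsilon)$ when all optimal clusters have noise at most $\varepsilon$ (Theorem 8). Pivot's ratio tends to 3 already on a clique with one missing edge.

Our constants are large, and we do not improve the best ratio achievable in polynomial time. The advance is that the simple dynamics have such guarantees at all. Table 1 summarizes the ratios.

Table 1: Worst-case expected approximation ratio of LocPop started from singletons.

| Objective | Adversarial order or ties | Random order and ties |
|---|---|---|
| Total disagreements | $\Omega(n)$ (Thm. 9) | $O(1)$ (Thm. 4) |
| $\ell_p$-norm, $p$ fixed | $\Omega(n)$ (Thm. 9) | $O(1)$ (Thm. 8) |
| Worst-off agent | $\Omega(n)$ (Thm. 9) | $\Theta(\log n)$ (Thms. 8, 9) |

## 2 Preliminaries

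**Preferences in FEN games.** In a symmetric *friends–enemies–neutrals* (FEN) game on a set $N$ of $n$ agents, any two agents are friends, enemies, or neutral. For $i\in N$ and $C\subseteq N$, the *balanced utility* $u_i(C)$ is the number of friends minus the number of enemies of $i$ in $C\setminus\{i\}$.

Under *balanced* preferences, $i$ compares coalitions by $u_i$. Under *friend-appreciating* preferences, $i$ first wants more friends and then fewer enemies. Under *enemy-averse* preferences, these priorities are reversed. Throughout, a *game* is a symmetric FEN game of one of these three types.

Let $\pi$ be a partition and $\pi(i)$ the coalition of $i$. The *switch* $i\to C$ moves $i$ to $C\in\pi\cup\{\emptyset\}$, and its *gain* is $u_i(C)-u_i(\pi(i))$.

**Definition 1** ([10])**.** A switch *dominates* if more agents prefer the resulting partition to $\pi$ than vice versa. A partition is *locally popular* if no switch dominates.

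By symmetry, the votes of the agents other than $i$ sum to the gain. Thus a switch dominates exactly if its gain plus the vote of $i$, which is $-1$, $0$, or $1$, is positive. Every sequence of dominating switches has length $O(n^3)$ [10, Theorem 2].

**Quality of a partition.** Let $d_i(C)$ count the agents $j\ne i$ who are in $C$ but not friends of $i$, or outside $C$ but not enemies of $i$. Then $d_i(C)+u_i(C)$ is the number of non-enemies of $i$, which does not depend on $C$. Put
$$d_i(\pi)=d_i(\pi(i)),\qquad \operatorname{cost}(\pi)=\tfrac12\sum_{i\in N}d_i(\pi),\qquad \operatorname{opt}_p=\min_\pi\|d(\pi)\|_p .$$
A switch lowers the cost by its gain. Without neutral pairs, the cost is the usual correlation clustering objective. A neutral pair contributes 1 to every partition; Remark 1 shows that such a charge is unavoidable.

**Definition 2.** Fix a nonempty set $K\subseteq N$. A pair is *faulty* if it lies within $K$ and is not a friendship, or has exactly one member in $K$ and is not an enmity. We write $s=|K|$, $m$ for the number of faulty pairs, and $\operatorname{err}(x)$ for the number of *faulty partners* of agent $x$. The *noise* of $K$ is $\varepsilon=m/s^2$. Agents not in $K$ are *outsiders*.

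We write $m_K$ and $\varepsilon_K$ when $K$ varies. Note that $\sum_x\operatorname{err}(x)=2m$ and $m\le\sum_{i\in K}d_i(K)$. Hence $\sum_{K\in\pi}m_K\le2\operatorname{cost}(\pi)$ for every partition $\pi$.

## 3 The local heuristic in random order

In its *turn*, an agent performs a switch of largest gain among its dominating switches, with ties broken uniformly at random. If it has no dominating switch, it stays. We study the following execution of LocPop.

**RandPop:**
1. Start from the partition into singletons.
2. (*The sweep.*) Give every agent one turn, in uniformly random order.
3. Give further turns, in any order, until the partition is locally popular.

The order in Step 3 may be chosen by an adaptive adversary.

**Lemma 1.**

*(a) After a turn of $i$, and in every locally popular partition, $u_i(\pi(i))\ge u_i(C)-1$ for all $C\in\pi\cup\{\emptyset\}$. In particular, $u_i(\pi(i))\ge-1$.*

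*(b) No agent joins a nonempty coalition consisting solely of its enemies.*

*(c) Suppose that at its turn, $i$ is alone and has a friend who is alone. If $\max_Cu_i(C)\ge2$, then $i$ joins a uniformly random maximizer. Otherwise, $i$ chooses uniformly from a family of coalitions with $u_i(C)=1$ that includes all its lone friends.*

*Proof.* Every dominating switch has nonnegative gain, and every switch with gain at least 2 dominates. This gives (a). It also gives (c), since a lone agent votes for joining a lone friend. The switch in (b) has negative gain if the agent is alone. Otherwise, whenever it dominates, the switch to $\emptyset$ dominates with larger gain. □

### 3.1 Seeds

Coalitions keep their identity as members come and go. Label the initial coalition $\{i\}$ by $i$, and label the coalition that $i$ would open by switching to $\emptyset$ in the sweep by $i'$. Each agent draws an independent, uniformly random *ranking* of the labels and uses it to break the tie in its sweep turn.

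An agent is *waiting* before its sweep turn and *settled* afterwards. Waiting agents have never moved, so no coalition contains two of them.

Fix $K$ as in Definition 2. The *stage* is the current number of settled members of $K$. The *level* $\ell(C)$ of a coalition is the number of its settled members from $K$ minus the number of its settled outsiders.

**Definition 3.** A coalition $L$ is a *seed* at a moment of the sweep with stage $k$ if $\ell(L)\ge0.9k$. The settled agents in $L\triangle K$ are called *misplaced*; there are $k-\ell(L)$ of them.

The *position* of an agent is the number of members of $K$ preceding it in the sweep. For any set $W$ of $j$ agents,
$$\Pr[\text{all agents of }W\text{ have position at most }k]\le\Big(\frac{k+j}{s}\Big)^{j},\tag{1}$$
because they must all be among the first $k+j$ agents of $K\cup W$. Let
$$B=\{x\in N:\operatorname{err}(x)>s/250\},\qquad\text{so that}\qquad |B|\le500\varepsilon s .$$

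**Lemma 2.** *Let $0<\varepsilon\le10^{-6}$ and $t\ge10$. With probability $1-O(\varepsilon2^{-t/30})$, the following holds for every seed $L$ occurring at a stage at least $t$. Each later turn of an agent $x\notin B$ ends with $x\notin L\triangle K$, and in the output $L\triangle K\subseteq B$.*

*Proof.* For each integer $k$ with $t\le k\le s$, put $j=\lceil k/20\rceil$. Consider two conditions on the agents of position at most $k$:

1. fewer than $j$ of them belong to $B$;
2. none of them outside $B$ has $j$ faulty partners among them.

By (1), the first condition fails with probability at most
$$\binom{|B|}{j}(2k/s)^j\le(20000e\varepsilon)^j=O(\varepsilon2^{-j}).$$
Since $40e/250<1/2$, the second fails with probability at most
$$\sum_{x\notin B}\binom{\operatorname{err}(x)}{j}\Big(\frac{2k}{s}\Big)^{j+1}\le\frac{2k}{s}\sum_{x\notin B}\Big(\frac{40e\operatorname{err}(x)}{s}\Big)^{j}=O(\varepsilon k2^{-j}).$$
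Summing over $k$ gives $O(\varepsilon2^{-t/30})$. Assume that both conditions hold for all these $k$.

We use induction over the turns after $L$ is a seed. Consider a turn of $x\notin B$ at stage $k$, where $k=s$ in Step 3. Each misplaced agent was already misplaced in the seed or is a settled member of $B$. Thus at most $0.15k$ agents are misplaced. Moreover, $x$ has fewer than $k/20$ settled faulty partners. Allowing an error of 1 for a waiting member (in Step 3, for $x$ itself), we obtain
$$\begin{aligned}
x\in K:&\quad u_x(L)\ge0.75k-1,\qquad u_x(C)\le0.2k+1\ \text{ for all } C\ne L;\\
x\notin K:&\quad u_x(L)\le-0.75k+1.
\end{aligned}$$
As $k\ge10$, Lemma 1(a) shows that $x$ ends in $L$ exactly if $x\in K$. The same inequalities hold in the locally popular output, which proves the last assertion. □

**Lemma 3.** *If $\varepsilon=0$, then $K$ is a coalition from the end of the sweep onwards. If $0<\varepsilon\le10^{-6}$, then with probability $1-O(\varepsilon)$ there is a seed at stage 10 with no misplaced agent.*

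*Proof.* The case $s=1$, $\varepsilon=0$ follows from Lemma 1(b), so let $s\ge2$. Let $v$ be the first member of $K$ in the sweep, and let $z$ be the member of $K\setminus\{v\}$ whose label $v$ ranks highest. Let $W\ni v$ be an initial segment of the order. Suppose that

- $W\cup\{z\}$ contains no faulty pair, and
- $v$ ranks $z$ above all friends of $v$ outside $K$.

We claim that after the turns of $W$, the coalition of $z$ is $(W\cap K)\cup\{z\}$.

Only enemies of both $v$ and $z$ move before $v$, so both are still alone at the turn of $v$. Every coalition with a settled member then has $u_v\le0$, and hence $v$ joins $z$. We continue inductively. No outsider in $W$ joins this coalition, by Lemma 1(b). Each further member of $W\cap K$ other than $z$ is alone at its turn. It has utility at least 2 in this coalition and at most 1 elsewhere, so it joins. Finally, $z$ has a friend and no enemy in this coalition, and at most one friend in any other. Hence no switch of $z$ dominates. This proves the claim.

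If $\varepsilon=0$, take $W=N$. In Step 3, leaving $K$ has negative gain, and nobody joins $K$.

Otherwise $s\ge1000$, and we let $W$ consist of the agents of position at most 9. The agent $v$ is uniform in $K$, and given the order, $z$ is uniform in $K\setminus\{v\}$. By (1), the two suppositions fail with probability at most
$$m\Big(\frac{11}{s}\Big)^2+2m\cdot\frac{10}{s}\cdot\frac1{s-1}+\frac{\mathbb E[\operatorname{err}(v)]}{s}=O(\varepsilon).\qquad\square$$

### 3.2 Total cost

A partition *captures* $K$ if $\varepsilon_K\le10^{-6}$ and it has a coalition $L_K$ with $|L_K\triangle K|\le500\varepsilon_K|K|$. Put $Y_K=|L_K\triangle K|$ in this case and $Y_K=|K|$ otherwise.

Given a reference partition $\pi^*$, let $S$ consist of the members of all uncaptured $K\in\pi^*$, together with $K\setminus L_K$ for all captured $K\in\pi^*$. Then $|S\cap K|\le Y_K$. Since $K$ contains most of $L_K$, distinct captured sets have distinct coalitions $L_K$. Therefore the two partitions agree on all pairs disjoint from $S$.

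**Theorem 4.** *There is an absolute constant $c$ such that in every game, the partition $\pi_1$ at the end of the sweep satisfies*
$$\mathbb E[\operatorname{cost}(\pi_1)]\le c\cdot\min_{\pi^*}\operatorname{cost}(\pi^*).$$
*The same bound holds after any further steps that do not increase the cost, and thus for the output of* RandPop.

*Proof.* Let $\pi^*$ be optimal, and define $Y_K$ and $S$ for $\pi_1$. By Lemmas 2 and 3, each $K\in\pi^*$ is uncaptured with probability $O(\varepsilon_K)$; for $\varepsilon_K>10^{-6}$ this bound is trivial. Hence $\mathbb E[|K|Y_K]=O(m_K)$.

Pairs disjoint from $S$ contribute at most $\operatorname{cost}(\pi^*)$. An agent $x\in K$ has at most $|K|-1+d_x(\pi^*)$ non-enemies. So the number of non-enemy pairs meeting $S$ is at most
$$A=\sum_{x\in S}\big(|\pi^*(x)|+d_x(\pi^*)\big)\le\sum_{K\in\pi^*}|K|Y_K+2\operatorname{cost}(\pi^*).$$

It remains to count enemy pairs that meet $S$ and share a coalition. A coalition $L_K$ contains at most $|L_K|\cdot|L_K\setminus K|\le2|K|Y_K$ of them. All other coalitions lie within $S$. There we charge each enemy pair to the member that entered later. By Lemma 1(a), an entering agent finds at most one more enemy than friends, so the charges total at most $A$. Altogether,
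$$\operatorname{cost}(\pi_1)\le5\operatorname{cost}(\pi^*)+4\sum_{K\in\pi^*}|K|Y_K .$$
Taking expectations and using $\sum_Km_K\le2\operatorname{cost}(\pi^*)$ completes the proof. □

Theorem 4 also bounds the Rand index, the main measure in the simulations of Csáji et al. Every pair on which two partitions differ counts towards the cost of at least one of them. So if an adversary alters an $\eta$ fraction of the relations induced by any ground truth, the expected Rand index of the output is $1-O(\eta)$.

**Corollary 5.** *Run Louvain or Leiden, as formulated by Traag et al. [18], on an unweighted graph for the constant Potts model with resolution $1/2$. Start from singletons, and use a uniformly random initial order and uniformly random tie-breaking. In expectation, the result is a $c$-approximation for correlation clustering.*

*Proof.* Regard edges as friendships and non-edges as enmities. The quality function $\sum_C\big(|E(C)|-\frac12\binom{|C|}2\big)$ equals a constant minus half the cost. Both algorithms first visit each vertex once and make its best strictly improving move. This is the sweep under balanced preferences. No later step lowers the quality of the maintained partition. □

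### 3.3 Recovery and guarantees for individual agents

Lemma 3 gives up as soon as noise affects the first turns. In fact, the dynamics recover from such accidents. Early errors can leave several coalitions competing for $K$, but a short burst of like-minded agents then lets one of them win. We make this precise in Appendix A. Results marked (⋆) are proven in the appendices.

**Theorem 6 (⋆).** *For every $q\ge1$ there is a constant $c_q$ with the following property. In every game and for every set $K$ with noise $\varepsilon$, with probability at least $1-c_q\varepsilon^q$ the output of* RandPop *contains a coalition $L$ with $|L\triangle K|\le500\varepsilon|K|$.*

**Theorem 7 (⋆).** *If $\operatorname{err}(x)\le\delta|K|$ for all $x\in N$, then $K$ itself is a coalition of the output with probability $1-O(e^{-\gamma/\delta})$, where $\gamma>0$ is an absolute constant.*

**Theorem 8.** *In every game, the output $\pi$ of* RandPop *has the following properties for all fixed $p,q\ge1$.*

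*(a) For every nonempty $K\subseteq N$,*
$$\mathbb E\Big[\max_{i\in K}\big(u_i(K)-u_i(\pi(i))\big)_+^{\,q}\Big]^{1/q}=O_q\Big(\frac1{|K|}\sum_{i\in K}d_i(K)\Big).$$

*(b) $\mathbb E\big[\|d(\pi)\|_p^q\big]^{1/q}=O_{p,q}(\operatorname{opt}_p)$.*

*(c) $\|d(\pi)\|_\infty=O(\log n)\cdot\operatorname{opt}_\infty$, both in expectation and with probability at least $1-1/n$.*

*(d) If every coalition of $\pi^*$ has noise at most $\varepsilon$, then $\mathbb E[\operatorname{cost}(\pi)]\le(2+O(\varepsilon))\operatorname{cost}(\pi^*)$.*

*Proof.* Define $Y_K$ for $\pi$. Theorem 6 gives
$$\mathbb E[Y_K^q]^{1/q}=O_q(\varepsilon_K|K|)=O_q(m_K/|K|).\tag{2}$$
We claim that every $i\in K$ satisfies
$$d_i(\pi)-d_i(K)=u_i(K)-u_i(\pi(i))\le Y_K.\tag{3}$$
If $K$ is uncaptured, this follows from $u_i(K)\le|K|-1$ and $u_i(\pi(i))\ge-1$. If $K$ is captured, then $u_i(K)-u_i(L_K)\le|(L_K\triangle K)\setminus\{i\}|$. This settles the case $i\in L_K$. For $i\notin L_K$, the right-hand side is $Y_K-1$, and Lemma 1(a) applies.

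Statement (a) follows from (2) and (3).

For (b), we may assume $q\ge p$. Let $\pi^*$ attain $\operatorname{opt}_p$, and put $V=\sum_{K\in\pi^*}|K|Y_K^p$. By (3), $\|d(\pi)\|_p\le\operatorname{opt}_p+V^{1/p}$. Minkowski's inequality, (2), and convexity give
$$\mathbb E[V^{q/p}]^{p/q}\le\sum_K|K|\,\mathbb E[Y_K^q]^{p/q}=O_{p,q}\Big(\sum_K|K|\big(m_K/|K|\big)^p\Big)=O_{p,q}(\operatorname{opt}_p^p).$$

For (c), let $\pi^*$ attain $D=\operatorname{opt}_\infty$. Lemma 3 handles $D=0$. Otherwise, for each $K\in\pi^*$ we have $\operatorname{err}(x)\le d_x(\pi^*)\le D$ for all $x\in N$. By Theorem 7, there is a constant $c'$ such that with probability at least $1-1/n$, every $K\in\pi^*$ with $|K|\ge c'D\log n$ belongs to $\pi$. Members of the smaller sets satisfy $d_i(\pi)\le D+|K|$ by (3). The bound in expectation follows because $d_i(\pi)<n$ always holds.

For (d), we sum over clusters as in the factor-2 argument of Cohen-Addad et al. [9]. Pairs disjoint from $S$ cost the same in $\pi$ and $\pi^*$. By (3), pairs meeting $S$ cost at most $\sum_{x\in S}d_x(\pi^*)+\sum_KY_K^2$ in $\pi$. Each pair paid for by $\pi^*$ is counted at most twice in total, so
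$$\operatorname{cost}(\pi)\le2\operatorname{cost}(\pi^*)+\sum_{K\in\pi^*}Y_K^2 .$$
By (2), $\mathbb E[Y_K^2]=O(\varepsilon m_K)$, which proves (d). □

## 4 Lower bounds for local popularity and local stability

**Definition 4.** A *pendant gadget* of order $s$ consists of mutual friends $v_1,\dots,v_s$ and agents $w_1,\dots,w_s$, where $w_i$ is a friend of $v_i$. All other pairs involving its agents are enmities.

**Theorem 9.** *The following hold in each preference domain, even without neutral pairs.*

*(a) If an adversary controls either the order of the sweep or the tie-breaking, the approximation ratio is $\Omega(n)$ in every $\ell_p$-norm.*

*(b) The worst-case expected ratio of* RandPop *is $\Omega(\log n)$ for the $\ell_\infty$-norm. For fixed $p$ and large $n$, it is $\Omega(p)$ for the $\ell_p$-norm.*

*Proof.* In a pendant gadget, grouping all $v_i$ together and leaving each $w_i$ alone gives every agent one disagreement. The partition into the pairs $\{v_i,w_i\}$ gives each $v_i$ exactly $s-1$ disagreements.

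Suppose the gadget is divided into such pairs and singletons. A paired agent has a friend and no enemy, and no other coalition contains two of its friends, so it stays. A lone $w_i$ joins $v_i$. For a lone $v_i$, joining $w_i$ is one of its best dominating switches. Hence the gadget ends up in pairs if ties favor these switches, and also if each $w_i$ precedes $v_i$. This proves (a).

For (b), take many disjoint gadgets. They do not interact, by Lemma 1(b). In each of them independently, every $w_i$ precedes $v_i$ with probability $2^{-s}$. With $2^s$ gadgets, some gadget ends up in pairs with probability at least $1-1/e$, and $s=\Theta(\log n)$.

For finite $p$, take $s=\lceil p\rceil+1$ and let the number of gadgets grow. By the law of large numbers, the ratio is at least $(1-o(1))(s-1)2^{-(s+1)/p}=\Omega(p)$. □

The set $\{v_1,\dots,v_s\}$ satisfies Theorem 7 with $\delta=1/s$, so that theorem is tight up to the value of $\gamma$.

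Csáji et al. also study the heuristic LocStab, which allows a dominating switch only if the moving agent prefers it. For balanced preferences it coincides with LocPop. For enemy-averse preferences, this requirement destroys the guarantee.

**Proposition 10.** *There are enemy-averse games in which every execution of* LocStab *from singletons has ratio $\Omega(n)$.*

*Proof.* Let the enmities form a perfect matching, and let all other pairs be friends. The grand coalition costs $n/2$. An agent without enemies in its coalition never agrees to join an enemy. By induction, no coalition ever contains a matched pair. Thus all coalitions have size at most $n/2$, and the cost is at least $n^2/4-n/2$. □

**Remark 1.** Take a pendant gadget of order 2 and make its enemy pairs neutral. The grand coalition violates no friendship or enmity, yet RandPop separates $v_1$ from $v_2$ with probability at least $1/4$. So no multiplicative guarantee is possible if neutral pairs cost nothing.

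## 5 Conclusion

Local popularity by itself does not certify a good clustering, but the random process that leads to it from singletons produces one in expectation on every instance. The process knows neither the number of clusters nor their sizes, and it protects individual agents as well as the total cost.

The main open problem is the best constant in Theorem 4. In view of Theorem 8(d), it is natural to ask whether the final partition always beats Pivot's ratio of 3. We also do not know whether a constant ratio survives when agents take a uniformly random dominating switch instead of a best one.

## Appendix A  Proof of Theorem 6

In both appendices we assume $m\ge1$, as Lemma 3 covers $m=0$. We generate the sweep by giving each agent an independent exponential clock of mean $s$; the agent takes its turn when its clock rings. We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean $O(T)$ deviates from its mean by $\Omega(T)$ with probability $e^{-\Omega(T)}$.

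We may assume that $q$ is an integer and that $\varepsilon$ is sufficiently small in terms of $q$. Constants in this appendix may depend on $q$. Put
$$\theta=\varepsilon^{1/2},\qquad T=\varepsilon^{-1/8},\qquad J=4q,\qquad H=4J+1 .$$
Then $\theta s\ge1$, $T\le s^{1/4}$, and $e^{-\Omega(T)}=O(\varepsilon^q)$. By Lemma 2, it suffices to find a seed at a stage at least $0.9T$ with probability $1-O(\varepsilon^q)$. We only consider times up to $T$.

### A.1 Incidents

An agent $x$ is *heavy* if $\operatorname{err}(x)>\theta s$, and *light* otherwise. There are at most $2\theta s$ heavy agents. Define three sets:

- $R$ consists of the light members of $K$;
- $Z$ consists of the light outsiders whose clocks ring by time $T$;
- $K^\circ$ consists of the members of $R$ with no faulty partner in $Z$.

Thus every member of $K^\circ$ is an enemy of every member of $Z$.

More than $J$ heavy clocks ring by time $T$ with probability at most $(2\theta T)^J=O(\varepsilon^q)$. Also, $\sum_{x\in Z}\operatorname{err}(x)/(\theta s)$ is a sum of independent $[0,1]$-valued variables with mean at most $\theta T$. It therefore exceeds $T$ with probability $e^{-\Omega(T)}$. From now on we fix the clocks and rankings of all agents outside $R$ so that neither event occurs. In particular, $|K\setminus K^\circ|=O(\theta Ts)$.

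**Definition 5.** A coalition is *marked* if it has a settled member that is heavy or belongs to $K$. An agent is *typical* if it is waiting, alone, in $K^\circ$, and has no faulty partner among the light members of marked coalitions.

A turn is *regular* if it is taken by an agent of $Z$, or by a typical agent who joins a marked coalition or a lone member of $K^\circ$. Every other turn is an *incident*. A moment is *calm* if there have been at most $2T$ turns of members of $R$ and at most $2J$ incidents.

The settled members of an unmarked coalition lie in $Z$. Hence, for typical $v$ and unmarked $C$,
$$u_v(C)\le1,\quad\text{with equality only if }C\text{ consists of one waiting friend of }v.\tag{4}$$

Suppose that at most $2T$ members of $R$ are settled. Then the marked coalitions contain $O(T)$ agents outside $Z$. A member of $K^\circ$ outside the marked coalitions is waiting, and it is alone by Lemma 1(b). It is typical unless it is a faulty partner of a light agent among those $O(T)$ agents. Therefore
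$$\text{all but }O(\theta Ts)\text{ members of }K\text{ are typical.}\tag{5}$$

**Claim 11.** *With probability $1-O(\varepsilon^q)$, time $T$ is calm, at most $T/50$ members of $R$ are settled at time $T/100$, and at least $0.9T$ are settled at time $T$.*

*Proof of claim.* For $t\le T$, the expected number of clocks of $R$ ringing by time $t$ is $(1-o(1))t$ as $\varepsilon\to0$. The bounds on the number of turns follow from the Chernoff bound.

Consider one of the first $2T$ turns of members of $R$. Given its time and the past, its agent is uniform among the waiting members of $R$. By (5), this agent is atypical with probability $O(\theta T)$. A typical agent has at least $s/2$ lone friends in $K^\circ$, and only $O(\theta Ts)$ friends outside $K^\circ$. By (4) and Lemma 1(c), its turn is an incident with probability $O(\theta T)$.

So these turns include more than $J$ incidents with probability $O((\theta T^2)^J)=O(\varepsilon^q)$. Heavy agents add at most $J$ incidents. ◁

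The *lead* of a coalition $C$ is $\ell(C)-\max\ell(C')$, where $C'$ ranges over all other coalitions and $\emptyset$.

**Claim 12.** *The following hold at calm moments.*

*(a) $|u_v(C)-\ell(C)|\le H$ for every typical $v$ and every coalition $C$.*

*(b) An agent of $Z$ does not end its turn in a coalition whose level before the turn exceeds $H+1$.*

*(c) At most $H$ coalitions are marked.*

*(d) Once a coalition has reached lead at least $4H$, every typical agent taking a turn joins it, and no agent of $Z$ ends a turn in it.*

*Proof of claim.* (a) The settled faulty partners of $v$ are heavy, so there are at most $J$ of them. Each causes an error of at most 2, and a waiting member causes an error of at most 1.

(b) The settled faulty partners of $x\in Z$ lie in $K\setminus K^\circ$, so their turns were incidents. Hence $u_x(C)\le-\ell(C)+4J+1$, and Lemma 1(a) applies.

(c) A regular turn creates a marked coalition only when a typical agent joins a lone waiting agent $z\in K^\circ$. The turn of $z$ will then be an incident. Until the next incident, this coalition therefore has at least two members, all in $K^\circ$ by Lemma 1(b). During that period, every typical agent has utility at least 2 in it, and so joins an already marked coalition by (4). Thus regular turns create at most $2J+1$ marked coalitions, and incidents create at most $2J$.

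(d) While the lead is at least $3H$, both assertions follow from (a) and (b). So regular turns do not lower the lead. Each incident lowers it by at most 1, and there are at most $2J<H$ incidents. ◁

### A.2 Bursts

Outsiders may move at an arbitrarily high rate and may react to the members of $K$. We therefore look for a burst of turns that changes none of their decisions.

**Claim 13.** *There is a constant $\beta>0$ with the following property. Let $a+1\le T$, and suppose that no heavy clock rings in $(a,a+1]$. Condition on any history for which time $a$ is calm and at most $T$ members of $R$ are settled. Then with probability at least $\beta$, some coalition has lead at least $4H$ at a calm moment in $(a,a+1]$.*

*Proof of claim.* The *idle run* is the continuation in which no clock of $R$ rings in $(a,a+1]$. It is determined by our conditioning. Only agents of $Z$ move in it, so it stays calm, no level increases, and typical agents remain typical.

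**A quiet interval.** Call a marked coalition *live* if its level is at least $-H$. In the idle run, at most one turn starts in a given marked coalition. At most $2H+2$ turns end in it while it is live, since each lowers its level and Claim 12(b) applies. By Claim 12(c), there is an open interval $I\subseteq(a,a+1)$ of length $1/(H(2H+3)+1)$ in which no turn of the idle run starts or ends in a live coalition. The live coalitions are constant during $I$.

**Like-minded agents.** By (4) and Claim 12(a), a typical agent can have utility at least 2 only in a live coalition. If it has such a coalition during $I$ in the idle run, let its *type* be one that maximizes its utility. Otherwise let its type be $\bot$. By (5), some set $Q$ of at least $s/(2H+2)$ typical agents shares one type.

Put $b=6H$. Since the members of $Q$ are light, there are $\Omega(s^b)$ sequences $(v_1,\dots,v_b)$ of distinct mutual friends in $Q$. Fix one of them. By memorylessness, with probability $\Omega(s^{-b})$ their clocks ring in this order within $I$, and no other clock of $R$ rings in $(a,a+1]$. These events are disjoint for different sequences.

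We also require a suitable tie-break by $v_1$, whose ranking has not been used so far.

- If the common type is a coalition $C$, we require $v_1$ to join $C$. By Lemma 1(c), this has probability at least $1/H$.
- If the type is $\bot$, we require $v_1$ to join a typical agent $z\notin\{v_1,\dots,v_b\}$ that is a friend of all the $v_i$, and we let $C$ be the coalition of $z$. There are at least $s/2$ such agents, and $v_1$ has at most $2s$ friends. So this has probability at least $1/4$.

Altogether, such a *burst* occurs with probability at least a constant $\beta>0$.

**Effect of a burst.** We show by induction that during $I$, the actual partition differs from the idle one only in that the settled $v_i$ are in $C$ rather than alone.

Consider a turn of $x\in Z$ after that of $v_1$. In the idle run, $x$ neither starts nor ends in $C$ or in any $\{v_i\}$, by the choice of $I$ and Lemma 1(b). In the actual run, some options $\{v_i\}$ have disappeared and $C$ has gained enemies of $x$. All other switches have the same gain and receive the same vote from $x$. If $x\to C$ dominates in the actual run, then it dominates in the idle run with strictly larger gain, so it is now worse than the idle choice. As the ranking of $x$ is fixed, $x$ acts identically in both runs.

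Now consider the turn of $v_i$ with $i\ge2$. Its utility in $C$ exceeds the idle value by $i-1$. For either kind of type, $C$ is therefore its unique maximizer, with utility at least 2. So $v_i$ joins $C$, which completes the induction.

All these turns are regular and $T+b\le2T$, so the run stays calm. Just before $v_1$ moved, $C$ maximized $u_{v_1}$, and thus had lead at least $-2H$ by Claim 12(a). Its level then rises by $6H$, while no other level rises. Its lead is now at least $4H$. ◁

### A.3 Completing the proof

At least $T/100-J-1$ of the intervals $(a,a+1]\subseteq[0,T/100]$ with integer $a$ contain no heavy clock. Apply Claim 13 to them successively. The probability that the event of Claim 11 holds, yet no coalition reaches lead $4H$ by time $T/100$, is at most
$$(1-\beta)^{T/100-J-1}=O(\varepsilon^q).$$

Assume therefore that the event of Claim 11 holds and that $L$ reaches lead $4H$ by time $T/100$. At that moment $\ell(L)>0$, so at most $T/50+J$ agents are misplaced. By Claim 12(d), only incidents misplace further agents up to time $T$. At time $T$ the stage is $k\ge0.9T$, and at most $T/50+3J\le0.1k$ agents are misplaced. Thus $L$ is a seed, and Lemma 2 finishes the proof. □

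## Appendix B  Proof of Theorem 7

We may assume that $\delta$ is below a small absolute constant. Then $\varepsilon\le\delta\le10^{-6}$ and $B=\emptyset$. Put $\eta=10^{-4}$ and $T=\eta/\delta$. Since $m\ge1$, we have $\delta\ge1/s$, and so $T\le\eta s$. By Lemma 2, it suffices to find a seed at a stage at least $0.9T$ with probability $1-e^{-\Omega(T)}$.

By the Chernoff bound, with probability $1-e^{-\Omega(T)}$ the stage $k$ at time $T$ is at least $0.9T$, and at all times up to $T$,
$$k\le2T\qquad\text{and}\qquad\sum_{x\text{ a settled outsider}}\operatorname{err}(x)\le2\eta s.\tag{6}$$
For the second inequality, divide the sum at time $T$ by $\delta s$. Its terms are then independent, lie in $[0,1]$, and have total mean at most $T$.

Here a coalition is *marked* if it contains a settled member of $K$. A waiting agent is *tainted* if it lies in a marked coalition, or has a faulty partner that is settled or lies in a marked coalition. At most $k$ waiting agents lie in marked coalitions. So while (6) holds, the number of tainted agents is at most
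$$k+2k\delta s+2\eta s\le8\eta s .$$

Let $\varphi(C)=|C\cap K|-|C\setminus K|$, and let $M$ be the maximum of 1 and the values $\varphi(C)$ of the marked coalitions. No turn lowers $M$ by more than 1. We examine the turns of untainted agents while (6) holds.

**Outsiders.** An untainted outsider $x$ has $u_x(C)\le-\varphi(C)$ for every marked $C$. By Lemma 1(a), it joins no marked coalition with $\varphi(C)\ge2$. So $M$ is unchanged.

**Members of $K$.** An untainted $v\in K$ is alone, by Lemma 1(b). It has $u_v(C)=\varphi(C)$ for every marked $C$, and (4) holds for every unmarked $C$. If $M\ge2$, its turn therefore raises $M$ by 1. If $M=1$, it chooses uniformly from a family containing at least $s/2$ lone waiting members of $K$ and at most $\delta s+2T\le3\eta s$ other coalitions. So it raises $M$ to 2 with probability at least $1-6\eta$.

Call a turn *bad* if its agent is tainted, or if its agent is in $K$ and the turn does not raise $M$. Each clock rings at rate $1/s$. Hence, while (6) holds, bad turns occur at conditional rate at most $8\eta+6\eta=14\eta$. Their number up to time $T$, stopped when (6) fails, is dominated by a Poisson variable of mean $14\eta T$. It is at most $T/50$ with probability $1-e^{-\Omega(T)}$.

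On these events, $M\ge1+k-T/25$ at time $T$. A coalition attaining $M$ has level at least $M-1\ge k-T/25\ge0.9k$, so it is a seed. □
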